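# Learning Graph Neural Networks of Arbitrary Width with One Label per Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

An algorithm is given for learning graph neural networks (GNNs) with one hidden layer of any width from independent graphs that carry a single pooled label each. Node features are Gaussian. The teacher may have arbitrary hidden weights, output weights of both signs, and unknown Lipschitz activations. Without edges this task is cryptographically hard. It is shown that overlapping neighborhoods can remove the obstruction, through statistics of the *squared* label. For every distribution of graphs, the cost is bounded in terms of one explicit overlap coefficient. On random geometric graphs of average degree at least $C(B/\varepsilon)^2$, every teacher of norm $B$ is learned to error $\varepsilon$ in polynomial time, from a number of graphs nearly linear in the feature dimension. On Erdős–Rényi graphs of the same size and density, the task is hard under the Learning with Errors assumption. The parameters of overcomplete ReLU teachers with separated directions are also recovered in polynomial time, even when every training graph is a five-cycle.

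## 1 Introduction

GNNs are a standard tool for predicting properties of molecules, point clouds and other structured objects. In these applications the network computes a value at every node, but the learner sees only one pooled number per graph. A basic theoretical question is whether the network can be learned efficiently from such data.

The corresponding question for ordinary networks has a negative answer. With Gaussian inputs and slightly noisy labels, learning one hidden layer of polynomial width is as hard as worst-case lattice problems (Li, Zadik, and Zampetakis 2024). An ordinary network is a GNN on a single node, so one might expect graphs only to add difficulties.

Li, Zou, and Zhong (2021) formulated the teacher–student problem for one-hidden-layer GNNs and studied an approximate gradient method for monotone activations. They identified the overlap between neighborhoods as the main technical obstacle, and left open how the structure of the graphs affects learning.

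In this paper we study their graph-level model with no restriction on the width or on the configuration of the weights. We find that the structure of the graphs decides whether efficient learning is possible at all, and that overlap is what makes it possible.

### 1.1 Main Contributions

The first contribution is a way to extract a pair of nodes from a pooled label. We correlate the squared label with test functions that cancel every term except the product of two chosen node outputs. If the two neighborhoods overlap, what remains is a positive semidefinite matrix, in which output weights of opposite signs cannot hide the teacher.

The second contribution is a learning algorithm built on these matrices. Its guarantee holds for every distribution of graphs and does not depend on the width. On geometric graphs of sufficient degree it is polynomial in all parameters. It also recovers the weights of separated ReLU teachers, which may have many more neurons than dimensions.

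The third contribution is a cryptographic lower bound for graphs with independent random edges. It holds at arbitrarily large polynomial degree, and even if every node is labeled.

An informal summary follows. The precise statements are Theorems 2–5.

**Theorem 1 (Main Theorem, Informal).** *From one label per graph, one-hidden-layer GNNs of any width are learnable in polynomial time on random geometric graphs of sufficiently large degree. On Erdős–Rényi graphs of the same size and density they are not, unless Learning with Errors is easy.*

### 1.2 Related Work

For node-level GNNs, Zhang et al. (2020) prove recovery under rank and conditioning assumptions on the hidden weights. Awasthi, Das, and Gollapudi (2021) analyze gradient descent for restricted GNN architectures. Chen et al. (2026) give statistical risk bounds for least squares. We know of no earlier polynomial-time guarantee for arbitrary one-hidden-layer teachers from pooled labels.

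For ordinary ReLU networks of width $k$ with signed output weights, known algorithms take time exponential in $k$, such as $(dk/\varepsilon)^{O(k)}$ (Diakonikolas and Kane 2024a). Polynomial time was recently achieved for *positive* output weights (Zheng 2026; Diakonikolas et al. 2026). Stronger access to the teacher also helps, either through queries (Diakonikolas et al. 2024) or through separately labeled correlated examples (Bshouty et al. 2005; Cornacchia, Mikulincer, and Mossel 2026). Our examples are passive and independent, and our weights are signed.

Several ingredients come from earlier work.

- Searching prefix by prefix with paired inputs is due to Goldreich and Levin (1989) and Kushilevitz and Mansour (1993).
- We store tensors as tensor trains (Oseledets 2011). Related implicit representations are used by Liu and Li (2022), Diakonikolas and Kane (2024b), and Bakshi et al. (2025). Tuan and Hiep (2026) combine them with Gaussian splitting.
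- Nonlinear use of labels to get past correlational lower bounds appears in Chen, Klivans, and Meka (2021).
- Our hardness proof uses periodic neurons (Song, Zadik, and Bruna 2021), Gaussian sampling on cosets (Gupte, Vafa, and Vaikuntanathan 2022), and rejection kernels (Brennan, Bresler, and Huleihel 2018).

The new steps are the squared-label identity, its connection to the geometry of the graph, and the embedding of lattice problems into overlapping random neighborhoods.

### 1.3 Notations

We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ for the operator and nuclear norms, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. For $T\in(\mathbb R^d)^{\otimes l}$, the $d^j\times d^{l-j}$ flattening is $T^{[j]}$. The normalized Hermite tensor is $\mathcal H_l=\mathrm{He}_l/\sqrt{l!}$. The constants $c,C>0$ may change between lines. Running times count real arithmetic operations.

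## 2 The Graph Neural Network

### 2.1 Graph-level GNN with Multiple Graphs

The learner receives $n$ independent, identically distributed examples. Each consists of an undirected graph with at most $N$ nodes, pooling weights $a_u\ge0$ with $\sum_u a_u=1$, a feature matrix $\mathbf H$ with rows $h_u\in\mathbb R^d$, and one label $y$.

Let $\mathcal N_u$ consist of $u$ and its neighbors, and let $d_u=|\mathcal N_u|$. The matrix $\mathbf A$ has the indicators of the sets $\mathcal N_u$ as its rows. The label is

$$
y=\sum_u a_u f(\bar x_u)+\xi,\qquad 
\bar x_u=\frac1{d_u}\sum_{u'\in\mathcal N_u}h_{u'},\qquad 
f(x)=\sum_{r=1}^k v_r\,\sigma_r(w_r^\top x).
$$

With a common activation this is the graph-level model of Li, Zou, and Zhong (2021). Letting $\sigma_r$ depend on $r$ allows biases. *Mean pooling* means equal weights $a_u$.

### 2.2 Assumptions

The scale of $\bar x_u$ depends on the degree, so we fix a reference degree $D\le N$ and put

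$$
x_u=\sqrt{d_u}\,\bar x_u,\qquad F(x)=f(x/\sqrt D).
$$

A node of degree $D$ outputs $F(x_u)$. Our goal is to learn this node function, none of whose values is observed.

**Assumption 1.** The features are independent $N(0,I_d)$ vectors, independent of the graph and the pooling weights. The noise $\xi$ is independent of all of these, centered, and has sub-Gaussian norm at most $\nu$.

**Assumption 2.** Each $\sigma_r$ is 1-Lipschitz, and $|f(0)|+D^{-1/2}\sum_r|v_r|\|w_r\|\le B$ for some $B\ge1$.

The learner need not know $k$ or the activations.

Under $N(0,I_d)$, expand $F=\sum_{l\ge0}\langle T_l,\mathcal H_l\rangle$ with symmetric tensors $T_l$. For $l\ge1$, neuron $r$ contributes a multiple of $(w_r/\|w_r\|)^{\otimes l}$. By the Gaussian Poincaré inequality, the multiple has magnitude at most $|v_r|\|w_r\|/\sqrt D$. Also $F$ is $B$-Lipschitz. Hence

$$
\|T_l^{[j]}\|_*\le B\quad(1\le j\le l),\qquad \sum_l l\,\|T_l\|^2=\mathbb E\|\nabla F\|^2\le B^2. \tag{1}
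$$

## 3 Algorithm and Main Results

We estimate $T_1,\dots,T_m$ without writing out their $d^m$ entries. By (1), $m$ of order $(B/\varepsilon)^2$ suffices.

### 3.1 Algorithm Design

**Splitting.** Let $X$ be a standard Gaussian array and $(\lambda_t)$ a unit vector. Draw independent standard Gaussian arrays $Z_t$ and set $X_t=\lambda_tX+Z_t-\lambda_t\sum_{t'}\lambda_{t'}Z_{t'}$. The $X_t$ are independent standard Gaussians, and $X=\sum_t\lambda_tX_t$.

Put $L=m^2$. For a standard Gaussian vector $p$, split it with equal weights into $p_1,\dots,p_L$ and define

$$
S_l(p)=\binom Ll^{-1/2}\sum_{t_1<\dots<t_l}p_{t_1}\otimes\cdots\otimes p_{t_l},\qquad S_0(p)=1 .
$$

**Usable pairs.** Call node $i$ *isolable* if $e_i$ lies in the range of $\mathbf A$. For such a node let

$$
c_i=\frac{\mathbf A^+e_i}{\|\mathbf A^+e_i\|},\qquad s_i=\frac{1}{\sqrt{d_i}\,\|\mathbf A^+e_i\|}\in(0,1].
$$

Then $\mathbf Ac_i=\sqrt{d_i}\,s_ie_i$, so perturbing the features along $c_i$ changes the input of node $i$ only. A pair $i\ne i'$ is *usable* if both nodes are isolable and have degree $D$. Its *overlap* is $\rho_{ii'}=|\mathcal N_i\cap\mathcal N_{i'}|/D$. Isolability forces $\mathcal N_i\neq\mathcal N_{i'}$, so $\rho_{ii'}<1$.

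**Test tensors.** Given an example, draw $(i,i')$ uniformly from $[N]^2$. If it is not a usable pair, set $z_j=z'_j=0$ and $\gamma_j=0$. Otherwise put $\delta=1/(4m)$ and split

$$
\mathbf H=\sqrt{1-2\delta}\,\mathbf H^0+\sqrt\delta\,\mathbf H^1+\sqrt\delta\,\mathbf H^2 .
$$

Let $g=(\mathbf H^1)^\top c_i$ and $g'=(\mathbf H^2)^\top c_{i'}$. Let $p$ be the sum of the rows of $\mathbf H^0$ over $\mathcal N_i\setminus\mathcal N_{i'}$, scaled to be standard Gaussian. Define $p'$ likewise from $\mathcal N_{i'}\setminus\mathcal N_i$. For $1\le j\le m$ set

$$
z_j=g\otimes S_{j-1}(p),\qquad z'_j=g'\otimes S_{j-1}(p'),\qquad 
\gamma_j=a_is_i\sqrt{j\alpha_j(1-\rho_{ii'})^{j-1}},
$$

where $\alpha_j=\delta(1-2\delta)^{j-1}\mu_{j-1}^2$ and $\mu_l^2=\prod_{t=0}^{l-1}(1-t/L)$. For $j,l\le m$ we have $\mu_l^2\ge\frac12$ and $\frac1{16m}\le\alpha_j\le\frac1{4m}$.

> **Algorithm 1: Learning a GNN from squared labels**
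>
> **Input:** examples, degree $D$, order $m$, threshold $\eta$. Set $Q_0=1$.
>
> **For** $j=1,\dots,m$:
> 1. Let $P_j=Q_{j-1}\otimes I_d$. On a fresh batch, estimate $P_j^\top\mathbb E[y^2z_jz_j'^\top]P_j$ to operator error $\eta$, and symmetrize the estimate.
> 2. Let the columns of $V_j$ be its orthonormal eigenvectors with eigenvalue above $2\eta$. Set $Q_j=P_jV_j$.
> 3. On a fresh batch, compute an estimate $\hat t_j$ of $\mathbb E[y\,Q_j^\top z_j]/\mathbb E\gamma_j$.
>
> **Result:** the tensors $\hat T_j=Q_j\hat t_j$, stored through $V_1,\dots,V_j$ and $\hat t_j$.

### 3.2 Complexity Analysis

Apart from their size, the graphs enter the analysis through one quantity. Let $b_{l,j}(\rho)=\binom lj(1-\rho)^j\rho^{l-j}$, and define the *overlap coefficient*

$$
\kappa_m=\min_{0\le j\le l<m}\ \mathbb E\sum_{(i,i')\text{ usable}}a_ia_{i'}\,s_is_{i'}\;b_{l,j}(\rho_{ii'}).
$$

The function $b_{l,j}$ peaks at $\rho=1-j/l$. Thus $\kappa_m$ is large when the graphs contain usable pairs at all levels of overlap. Given a lower bound $0<\kappa\le\kappa_m$ and an accuracy $\varepsilon\in(0,1)$, we set

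$$
\omega=\frac{\kappa}{8mN^2},\qquad \eta=\frac{\omega\,\varepsilon^4}{48\,m^4B^2}. \tag{2}
$$

We consider two families of *geometric graphs*.

- A *ring* has $N$ nodes on a cycle, and $\mathcal N_u$ is the window of $\Delta$ nodes centered at $u$. Here $\Delta\ge3$ is odd, $N\ge2\Delta$ and $\gcd(N,\Delta)=1$. We take $D=\Delta$.
- A *random geometric graph* has $N$ independent uniform points on a flat unit torus of fixed dimension, joined when their distance is at most $R\le1/10$. We put $\Delta=N\cdot\mathrm{vol}(\text{ball of radius }R)$ and $D=\lceil\Delta\rceil+3$. We assume $\Delta\ge1$ and $N\ge C$. Constants may depend on the dimension of the torus.

### 3.3 Useful Lemmas

The following lemmas outline the argument. All proofs are in the appendix.

**Lemma 1.** *For $l\le m$, the tensors $S_l(p)$ have identity second-moment matrices, are orthogonal for different $l$, and satisfy $\mathbb E[S_l(p)\mid p]=\mu_l\mathcal H_l(p)$. The vectors $Q_l^\top S_l(p)$, $P_j^\top z_j$ and $P_j^\top z'_j$ can be computed in time polynomial in $m$, $d$, $N$ and the sizes of the matrices $V_t$.*

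The next lemma is the central identity.

**Lemma 2.** *Conditionally on the graph, the pooling weights and a usable pair with overlap $\rho$,*

$$
\mathbb E[y^2z_jz_j'^\top]=2\alpha_j\,a_ia_{i'}s_is_{i'}\sum_{l\ge j}l\;b_{l-1,j-1}(\rho)\;T_l^{[j]}T_l^{[j]\top},
\qquad \mathbb E[y\,z_j]=\gamma_jT_j .
$$

**Lemma 3.** *Let $Y$ be a scalar with $\|Y\|_4\le K$. Let $z\in\mathbb R^{p}$ and $z'\in\mathbb R^{p'}$ have second-moment matrices at most $I$, and suppose $\mathbb E\langle e,z\rangle^2\langle e',z'\rangle^2\le1$ for all unit vectors $e,e'$. Then $\mathbb E[Yzz'^\top]$ can be estimated to operator error $\eta\le K$, with probability $1-\beta$, from $(p+p')\log\frac{p+p'}\beta\cdot\mathrm{poly}(K/\eta)$ independent copies.*

**Lemma 4.** *If every estimate in Step 1 has error at most $\eta$, then each $V_j$ has at most $B^2/\eta$ columns, and $\|T_l-Q_lQ_l^\top T_l\|^2\le\varepsilon^2/(4m)$ for $1\le l\le m$.*

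**Lemma 5.** *Assume mean pooling.*

*(a) For geometric graphs, $\kappa_m\ge N^{-C}m^{-2}e^{-Cm/\Delta}$.*

*(b) Suppose all examples use one graph that has an edge and an invertible $\mathbf A$. Then $\kappa_m\ge\sigma_{\min}(\mathbf A)^2N^{-2}D^{-m}$ for some degree $D$, where $\sigma_{\min}$ is the least singular value.*

We can now state the main results. The first applies to every distribution of graphs.

**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 1 with the choice (2) uses*

$$
n=d\log(2d)\cdot\mathrm{poly}(N,m,B,\nu,1/\kappa,1/\varepsilon)
$$

*examples and $\mathrm{poly}(n)$ time. With probability at least $0.9$ it achieves $\sum_{l=1}^m\|\hat T_l-T_l\|^2\le\varepsilon^2/2$, and yields an arithmetic circuit $\hat F$ with*

$$
\|\hat F-(F-\mathbb EF)\|_2\le\varepsilon+\Big(\sum_{l>m}\|T_l\|^2\Big)^{1/2}\le\varepsilon+\frac B{\sqrt m}.
$$

**Theorem 3.** *Suppose in addition that the graphs are geometric, with mean pooling and $\Delta\ge C(B/\varepsilon)^2$. From $d\log(2d)\cdot\mathrm{poly}(N,B,\nu,1/\varepsilon)$ examples, one can compute in polynomial time a predictor $G$ such that, with probability at least $0.8$,*

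$$
\mathbb E\big(G(x_u)-f(\bar x_u)\big)^2\le\varepsilon^2 \tag{3}
$$

*for a uniformly random node $u$ of a fresh example. Pooling $G$ predicts the noiseless graph label with at most the same error.*

**Theorem 4.** *Under Assumptions 1 and 2, let $F(x)=\sum_{r=1}^k\bar v_r\,\mathrm{ReLU}(\bar w_r^\top x)$ with $k$ known. Suppose the $\bar w_r$ are unit vectors, $|\bar v_r|\ge v_{\min}$, and $|\bar w_r^\top\bar w_{r'}|\le1-\theta$ for $r\ne r'$. Let $m=2\lceil\theta^{-1}\log2k\rceil+2$ and $0<\kappa\le\kappa_m$. With probability at least $0.8$, all pairs $(\bar v_r,\pm\bar w_r)$ can be recovered to error $\varepsilon$, up to order, with samples and time*

$$
\mathrm{poly}(d,k,N,B,\nu,1/v_{\min},1/\theta,1/\kappa,1/\varepsilon).
$$

**Remark 1.** Theorem 4 allows $k\gg d$. On a fixed graph as in Lemma 5(b), such as the five-cycle, one may take $1/\kappa=(2k)^{O(1/\theta)}$. Recovery is then polynomial for constant $\theta$. On geometric graphs it is polynomial whenever $\Delta\ge1/\theta$. Flipping the sign of $\bar w_r$ changes $F$ only by a linear function, and the linear part $T_1$ is estimated as well.

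**Remark 2.** Statistics that are linear in the label can carry almost no signal, by an argument like that of Shamir (2018). Suppose all degrees are at most $2D$. Take the teachers $F(x)=\sin(B\,w^\top x)$ for $e^{cd}$ unit vectors $w$ whose pairwise inner products are at most $\frac12$ in magnitude.

For centered jointly Gaussian $X,X'$ we have $\mathbb E\sin X\sin X'=e^{-(\mathbb EX^2+\mathbb EX'^2)/2}\sinh(\mathbb EXX')$. So the pooled outputs of distinct teachers have inner product at most $e^{-B^2/4}$ in magnitude, and their Gram matrix has norm at most $1+e^{cd}e^{-B^2/4}$. For any function $\psi$ of the input with $\|\psi\|_2\le1$, the average of $(\mathbb E\,y\psi)^2$ over these teachers is therefore at most $e^{-cd}+e^{-B^2/4}$. This covers the label-dependent part of a population square-loss gradient.

## 4 Computational Hardness

Theorem 3 needs a large degree, but degree alone is not the reason it holds. We show this under the standard decision form of Learning with Errors (LWE).

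**Assumption 3 (LWE).** Let $q\ge d^3$ be any polynomially bounded prime. Draw the entries of a secret $\mathsf s\in\mathbb Z^d$, and the errors $\mathsf e$, from the discrete Gaussian of width $4\sqrt d$. Then polynomially many samples $(\mathsf a,\langle\mathsf a,\mathsf s\rangle+\mathsf e\bmod q)$, with $\mathsf a$ uniform in $\mathbb Z_q^d$, are indistinguishable from uniform in polynomial time.

This follows from the quantum hardness of approximating worst-case lattice problems within polynomial factors (Regev 2009; Applebaum et al. 2009).

**Theorem 5.** *Suppose Assumption 3 holds. Let $n,N\le\mathrm{poly}(d)$, $\zeta\in(0,1]$ and $\Delta\ge d^2/\zeta$. Let each graph have $N$ nodes and independent edges, with efficiently generated edge probabilities $p_{uu'}\le1-\zeta$ whose row sums lie in $[\Delta/2,2\Delta]$.*

*There is a random teacher satisfying Assumption 2 with $B=O(d^2/\sqrt\zeta)$, for any $D\ge\Delta$, with the following property. Even if every node reveals $f(\bar x_u)$ plus independent $N(0,\nu^2)$ noise, where $\nu=d^2/\zeta$, no polynomial-time test has constant advantage in distinguishing the data from data whose labels are independent of the inputs. In particular, no polynomial-time learner achieves (3) with $\varepsilon=1/10$ and constant probability.*

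**Remark 3.** Take $\Delta=d^5$, $N=d^6$, $\varepsilon=1/10$ and $B,\nu=O(d^2)$. Random geometric graphs are easy by Theorem 3. Erdős–Rényi graphs are hard by Theorem 5 with $\zeta=\frac12$. Theorem 5 also applies to geometric graphs in which each edge is deleted independently with probability $\zeta\le\frac14$. Nearly identical neighborhoods are thus important for the positive result.

**Remark 4.** The hard teacher is a single triangle-wave neuron. With overwhelming probability it agrees, on all observed inputs, with a network of $O(d^3/\sqrt\zeta)$ biased ReLUs of norm $O(d^5/\zeta)$. So the separation also holds for ReLU teachers, at a larger polynomial degree.

## 5 Conclusion

We showed that graph convolution can make a cryptographically hard class of networks learnable from independent examples with one label each. The square of the label exposes pairs of overlapping neighborhoods, and geometric graphs supply such pairs at every level of overlap. With independent random edges the problem remains hard.

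The results have limits. The exponents of our polynomials are large, the features are Gaussian, and outside Theorem 4 the predictor is a circuit rather than a GNN. The upper and lower bounds also do not classify all families of graphs.

## Broader Impact

This work is theoretical. It shows that releasing only pooled outputs need not conceal the node-level model that produced them, which may matter where aggregation is relied on for confidentiality.

## A Proofs of the Main Results

### A.1 Useful Results

**Result 1** (Tropp 2012).

(a) Let $Z$ be a random $p\times p'$ matrix with $\|Z\|_{\rm op}\le U$ and $\|\mathbb EZZ^\top\|_{\rm op},\|\mathbb EZ^\top Z\|_{\rm op}\le V$. The average of $C(V/\eta^2+U/\eta)\log\frac{p+p'}\beta$ independent copies is within $\eta$ of $\mathbb EZ$ in operator norm, with probability at least $1-\beta$.

(b) Consider a sum of independent positive semidefinite $p\times p$ matrices, each of norm at most $U$. If its mean is at least $\mu I$, then the sum is at least $\mu I/2$, except with probability $p\,e^{-\mu/(8U)}$.

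**Result 2** (Cover and Thomas 2006, Theorem 11.1.4). A multinomial vector with $n$ trials and $J$ cells of means $\bar n_t$ takes the value $(n_t)$ with probability at least $(n+1)^{-J}\exp\big(-\sum_tn_t\log(n_t/\bar n_t)\big)$.

**Result 3** (Bhaskara et al. 2014, Theorem 2.3). Let a three-way tensor be a sum of $k$ rank-one terms. Suppose its first two factor matrices have all $k$ singular values in $[\frac12,2]$. Suppose its third factors have lengths in $[1/K,K]$, and their directions are pairwise $1/K$-far from parallel. Then a randomized polynomial-time algorithm recovers each rank-one term to error $\varepsilon$, with high probability, from an estimate of the tensor whose error is inverse polynomial in the dimensions, $K$ and $1/\varepsilon$.

### A.2 Proofs of Lemmas and Theorems

#### Proof of Lemma 1

Each tensor $p_{t_1}\otimes\cdots\otimes p_{t_l}$ has identity second moment. Two such tensors with different index sets are orthogonal, because some $p_t$ occurs in only one of them. This gives the first two claims.

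For a polynomial $\psi$, Gaussian integration by parts gives

$$
\mathbb E[\psi(p)\,p_{t_1}\otimes\cdots\otimes p_{t_l}]=L^{-l/2}\,\mathbb E\nabla^l\psi(p)=L^{-l/2}\,\mathbb E[\psi(p)\mathrm{He}_l(p)].
$$

Since $\binom Ll\,l!/L^l=\mu_l^2$, it follows that $\mathbb E[S_l(p)\mid p]=\mu_l\mathcal H_l(p)$.

Let $\Sigma_l(t)$ be the unnormalized sum defining $S_l$, restricted to $t_l\le t$. Since $Q_l=(Q_{l-1}\otimes I)V_l$,

$$
Q_l^\top\Sigma_l(t)=Q_l^\top\Sigma_l(t-1)+V_l^\top\big((Q_{l-1}^\top\Sigma_{l-1}(t-1))\otimes p_t\big).
$$

This recursion computes $Q_l^\top S_l(p)$. Starting it with $g$ in the first slot, and replacing the last $V$ by the identity, computes $P_j^\top z_j$. The same applies to $z_j'$. ∎

#### Proof of Lemma 2

The vectors $g,g',p_1,\dots,p_L,p'_1,\dots,p'_L$ are independent standard Gaussians, and are jointly Gaussian with all the $x_u$. Put $\beta^2=(1-2\delta)(1-\rho)/L$. By construction,

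$$
\mathrm{Cov}(g,x_u)=\sqrt\delta\,s_i\mathbf 1_{\{u=i\}}I,\qquad 
\mathrm{Cov}(p_t,x_i)=\beta I,\qquad \mathrm{Cov}(p_t,x_{i'})=0. \tag{4}
$$

The primed vectors satisfy the same relations with $i$ and $i'$ exchanged.

Expand $y^2$. The terms involving $\xi$ contribute nothing, since $\xi$ is independent and centered and $\mathbb E z_jz_j'^\top=0$.

Consider a term $f(\bar x_u)f(\bar x_{u'})z_jz_j'^\top$. If $i\notin\{u,u'\}$, then $g$ is independent of all its other factors. As $g$ enters linearly, the term has mean zero. The same holds if $i'\notin\{u,u'\}$. Hence

$$
\mathbb E[y^2z_jz_j'^\top]=2a_ia_{i'}\,\mathbb E[F(x_i)F(x_{i'})z_jz_j'^\top].
$$

We evaluate the last expectation first for polynomial $F$. Each of the $\binom L{j-1}^2$ summands of $z_jz_j'^\top$ is a product of $2j$ independent Gaussian vectors. Integrate by parts once in each vector. By (4), unprimed vectors differentiate only $F(x_i)$, and primed vectors differentiate only $F(x_{i'})$. Thus

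$$
\mathbb E[F(x_i)F(x_{i'})z_jz_j'^\top]=\delta s_is_{i'}\binom L{j-1}\beta^{2j-2}\;\mathbb E[\nabla^jF(x_i)\,\nabla^jF(x_{i'})^\top].
$$

Since $\mathrm{Cov}(x_i,x_{i'})=\rho I$, Hermite orthogonality gives

$$
\mathbb E[\nabla^jF(x_i)\,\nabla^jF(x_{i'})^\top]=\sum_{l\ge j}\frac{l!}{(l-j)!}\,\rho^{l-j}\,T_l^{[j]}T_l^{[j]\top}.
$$

Moreover,

$$
\delta\binom L{j-1}\beta^{2j-2}=\frac{\alpha_j(1-\rho)^{j-1}}{(j-1)!},\qquad \frac{l!}{(l-j)!\,(j-1)!}=l\binom{l-1}{j-1}.
$$

Together these give the stated formula. The expectation is continuous in $F\in L^4$. The series is continuous in $F\in L^2$, because $\rho<1$ makes its coefficients bounded in $l$. Polynomials are dense in Gaussian $L^4$, so the formula holds for our $F$.

In $\mathbb E[yz_j]$ only node $i$ contributes. The same integration by parts gives

$$
\mathbb E[yz_j]=a_is_i\sqrt\delta\binom L{j-1}^{1/2}\beta^{j-1}\sqrt{j!}\;T_j=\gamma_jT_j .\qquad∎
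$$

#### Proof of Lemma 3

Let $\Gamma=(4K/\eta)^2$. Let $\mathcal E$ be the event that $|Y|\le\Gamma K$, $\|z\|\le\Gamma\sqrt p$ and $\|z'\|\le\Gamma\sqrt{p'}$. Markov's inequality gives $\Pr(\mathcal E^c)\le3/\Gamma^2$.

We average copies of $Z=Yzz'^\top\mathbf 1_{\mathcal E}$. For unit vectors $e,e'$, the bias satisfies

$$
\big|\mathbb E[Y\langle e,z\rangle\langle e',z'\rangle\mathbf 1_{\mathcal E^c}]\big|\le\|Y\mathbf 1_{\mathcal E^c}\|_2\le K(3/\Gamma^2)^{1/4}\le\eta/2 .
$$

Apply Result 1(a) at accuracy $\eta/2$, with $U=\Gamma^3K(p+p')$ and $V=\Gamma^4K^2(p+p')$. ∎

#### Proof of Lemma 4

Averaging Lemma 2 over the graph and the pair gives

$$
M_j:=\mathbb E[y^2z_jz_j'^\top]=\sum_{l\ge j}\omega_{jl}\,T_l^{[j]}T_l^{[j]\top}.
$$

Here $0\le\omega_{jl}\le l$ for all $l$, and $\omega_{jl}\ge\omega$ for $j\le l\le m$. So $M_j\succeq0$, and $\operatorname{tr}M_j\le B^2$ by (1).

By Weyl's inequality, each retained eigenvalue corresponds to an eigenvalue of $P_j^\top M_jP_j$ above $\eta$. There are at most $B^2/\eta$ of these.

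Let $E_j=P_jP_j^\top-Q_jQ_j^\top$ be the projector onto the directions discarded at stage $j$. On these directions the estimate is at most $2\eta$, so $\|E_jM_jE_j\|_{\rm op}\le3\eta$. Every summand of $M_j$ is positive semidefinite, and therefore

$$
\|E_jT_l^{[j]}\|_{\rm op}\le\sqrt{3\eta/\omega}=\frac{\varepsilon^2}{4m^2B}\qquad(j\le l\le m).
$$

The projectors $E_j\otimes I^{\otimes(l-j)}$, for $1\le j\le l$, are mutually orthogonal and sum to $I-Q_lQ_l^\top$. Using $\|X\|^2\le\|X\|_{\rm op}\|X\|_*$ and (1),

$$
\|T_l-Q_lQ_l^\top T_l\|^2=\sum_{j=1}^l\|E_jT_l^{[j]}\|^2\le m\cdot\frac{\varepsilon^2}{4m^2B}\cdot B=\frac{\varepsilon^2}{4m}.\qquad∎
$$

#### Proof of Lemma 5

**(b)** Take a node of maximum degree $d_{\max}\ge2$. Its neighborhood has $d_{\max}$ nodes, whose degrees lie in $\{2,\dots,d_{\max}\}$. Two of them have the same degree $D$, and their neighborhoods intersect. Since $\mathbf A$ is invertible, the pair is usable and $s_i,s_{i'}\ge\sigma_{\min}(\mathbf A)/\sqrt D$. Its overlap lies in $[1/D,1-1/D]$, so $b_{l,j}(\rho)\ge D^{-(m-1)}$ for $l<m$.

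**(a)** We use the following claim. For each $\rho_0\in[0,1]$, with probability at least $N^{-C}$ there is a usable pair with

$$
s_i,s_{i'}\ge N^{-2},\qquad \rho\in[1/D,1-1/D],\qquad|\rho-\rho_0|\le C/\Delta .
$$

For $l\ge1$, apply the claim with $\rho_0=1-j/l$. Result 2 and the bound $\mathrm{KL}\le\chi^2$ give

$$
b_{l,j}(\rho)\ge(l+1)^{-2}\exp\Big(-\frac{l(\rho-\rho_0)^2}{\rho(1-\rho)}\Big)\ge m^{-2}e^{-Cm/\Delta}.
$$

Since also $b_{0,0}=1$, part (a) follows. It remains to prove the claim.

*Rings.* The eigenvalues of $\mathbf A$ are $\Delta$ and $\sin(\pi t\Delta/N)/\sin(\pi t/N)$ for $1\le t<N$. By coprimality they have magnitude at least $2/N$, so every $s_i\ge N^{-2}$. Nodes at distance $t<\Delta$ have overlap $1-t/\Delta$. This proves the claim.

*Random geometric graphs.* Let $\lambda$ be the point of $[\frac14,\Delta-\frac14]$ nearest to $\rho_0\Delta$. Choose $t\in(0,2R)$ so that two balls of radius $R$ with centers at distance $t$ intersect in volume $\lambda/N$. Then $t\ge cR/\Delta\ge cN^{-2}$. Moving $t$ by at most $2N^{-3}$, we also arrange $|t-R|\ge N^{-3}$.

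Put $\iota=N^{-4}$. Require six designated nodes to lie within $\iota$ of the following points on a coordinate axis:

| node | $\bar u$ | $u$ | $i$ | $i'$ | $u'$ | $\bar u'$ |
|---|---|---|---|---|---|---|
| position | $-R-3\iota$ | $-R+3\iota$ | $0$ | $t$ | $t+R-3\iota$ | $t+R+3\iota$ |

This has probability at least $N^{-C}$. The edges among these six nodes are then $\bar uu$, $ui$, $i'u'$ and $u'\bar u'$, together with $ii'$ if $t<R$.

Divide the torus into five cells. The first contains the points adjacent to exactly one of $u,\bar u$, or to exactly one of $u',\bar u'$. It has volume $O(\iota)$. The other four classify the remaining points as adjacent to both $i$ and $i'$, to $i$ only, to $i'$ only, or to neither.

Prescribe the numbers of the other $N-6$ nodes in these cells as follows:

- none in the first cell;
- $\lceil\lambda\rceil$ in the second;
- $D-\lceil\lambda\rceil-2-\mathbf 1_{\{t<R\}}\ge0$ in each of the third and fourth;
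- all the rest in the fifth, which is possible because $\Delta\le N/5$.

Each count is within $O(1)$ of its mean, and the last four means are at least $\frac15$. By Result 2, these counts occur with probability at least $cN^{-5}$.

On this event $d_i=d_{i'}=D$ and $\rho=\rho_0+O(1/\Delta)$. The two neighborhoods intersect, and $u$ belongs to only one of them. Finally, $\mathcal N_u$ is the disjoint union of $\mathcal N_{\bar u}$ and $\{i\}$, so $\mathbf A(e_u-e_{\bar u})=e_i$. Thus $i$ is isolable with $s_i\ge(2D)^{-1/2}$. The same holds for $i'$. ∎

#### Proof of Theorem 2

Every node has degree at least one, so Assumptions 1 and 2 give $\|y\|_8\le C(B\sqrt N+\nu)$.

Condition on the earlier batches. Given the graph and the pair, $P_j^\top z_j$ and $P_j^\top z'_j$ are independent, and are either isotropic or zero. Lemma 3 with $Y=y^2$ therefore implements Step 1. By the proof of Lemma 4, as long as the earlier estimates are accurate, the dimension involved is at most $dB^2/\eta$. This gives the stated batch size, with failure probability $1/(100m)$ per step. Lemma 1 gives the running time.

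In Step 3 the target equals $Q_j^\top T_j$ by Lemma 2, and has norm at most $B$. For a usable pair,

$$
1\ge\gamma_j\ge\frac{a_ia_{i'}s_is_{i'}\,b_{j-1,j-1}(\rho_{ii'})}{4\sqrt m},
$$

so $\mathbb E\gamma_j\ge\kappa/(4\sqrt mN^2)$. Estimate the denominator by an empirical mean. Estimate the numerator by Lemma 3 with $Y=y$ and $z'=1$. A batch of the stated size gives $\|\hat t_j-Q_j^\top T_j\|^2\le\varepsilon^2/(4m)$, except with probability $1/(100m)$.

This error is orthogonal to the error in Lemma 4. Hence $\sum_l\|\hat T_l-T_l\|^2\le\varepsilon^2/2$. Symmetrizing a tensor does not increase its norm. So $\tilde F=\sum_{l=1}^m\langle\hat T_l,\mathcal H_l\rangle$ is within $\varepsilon/\sqrt2$ of $\sum_{l=1}^m\langle T_l,\mathcal H_l\rangle$ in $L^2$.

It remains to evaluate $\tilde F$. By Lemma 1, $\sum_l\mu_l^{-1}\hat t_l^\top Q_l^\top S_l(x)$ is efficiently computable and has conditional mean $\tilde F(x)$. Its second moment is at most $2\sum_l\|\hat T_l\|^2\le8B^2$.

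Let $\hat F$ be its average over $CB^2/\varepsilon^2$ splittings, whose auxiliary Gaussians are drawn once and then fixed. By Markov's inequality, $\|\hat F-\tilde F\|_2\le\varepsilon/4$ with probability $0.99$. The triangle inequality and (1) finish the proof. ∎

#### Proof of Theorem 3

Apply Theorem 2 with accuracy $\varepsilon/5$ and $m=\lceil25B^2/\varepsilon^2\rceil$. Then $m\le\Delta$, so Lemma 5(a) supplies $\kappa\ge N^{-C}$. Let $G=\hat F+\bar y$, where $\bar y$ is an empirical mean of labels that is within $\varepsilon/5$ of $\mathbb Ey$ with probability $0.99$.

We have $f(\bar x_u)=F(\sqrt{D/d_u}\,x_u)$. Applying the Lipschitz bound neuron by neuron gives

$$
\|f(\bar x_u)-F(x_u)\|_2\le B\,\big\|\sqrt{D/d_u}-1\big\|_2 .
$$

The right side is zero on a ring. On a random geometric graph, $d_u-1$ is binomial with parameters $N-1$ and $\Delta/N$. Hence $\mathbb E(D-d_u)^4\le C\Delta^2$ and $\mathbb Ed_u^{-2}\le C\Delta^{-2}$. By Cauchy–Schwarz,

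$$
\mathbb E\big(\sqrt{D/d_u}-1\big)^2\le\mathbb E\frac{(D-d_u)^2}{Dd_u}\le\frac C\Delta .
$$

The degree assumption now gives $\|f(\bar x_u)-F(x_u)\|_2\le\varepsilon/5$, and therefore $|\mathbb Ey-\mathbb EF|\le\varepsilon/5$. Adding the five errors proves (3). The statement about graph labels follows from Jensen's inequality. ∎

#### Proof of Theorem 4

Write $m=2t+2$. Then $T_m=\tau\sum_r\bar v_r\bar w_r^{\otimes m}$, where the Hermite coefficient $\tau$ of ReLU satisfies

$$
|\tau|=\frac{(m-3)!!}{\sqrt{2\pi\,m!}}\ge c\,m^{-5/4}.
$$

Let $U_j$ be the matrix with columns $\bar w_r^{\otimes j}$. For $j\ge t$ we have $\|U_j^\top U_j-I\|_{\rm op}\le k(1-\theta)^t\le\frac12$.

Run Algorithm 1 so that $\|\hat T_m-T_m\|\le\varepsilon'$, for a small inverse polynomial $\varepsilon'$. Fix $j\in\{t,t+1\}$. The columns of $\hat T_m^{[j]}$ lie in the range of $Q_j$, and $T_m^{[j]}=\tau\,U_j\,\mathrm{diag}(\bar v)\,U_{m-j}^\top$. Therefore

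$$
\|(I-Q_jQ_j^\top)U_j\|_{\rm op}\le\frac{\sqrt2\,\varepsilon'}{|\tau|\,v_{\min}}\le\frac15 .
$$

So all $k$ singular values of $Q_j^\top U_j$ lie in $[\frac12,2]$.

Contract the first $t$ slots of $\hat T_m$ with $Q_t$, and the next $t+1$ slots with $Q_{t+1}$. All three objects are tensor trains, so this takes polynomial time when done slot by slot. The result is within $\varepsilon'$ of

$$
\sum_r\big(Q_t^\top\bar w_r^{\otimes t}\big)\otimes\big(Q_{t+1}^\top\bar w_r^{\otimes(t+1)}\big)\otimes\big(\tau\bar v_r\bar w_r\big).
$$

This tensor has polynomial size and satisfies the hypotheses of Result 3. Its third factors give each $\pm\bar w_r$ to any desired inverse-polynomial accuracy.

Finally, $U_m^\top T_m=\tau\,(U_m^\top U_m)\,\bar v$ is a linear system for $\bar v$ with condition number at most three. Since $m$ is even, it does not depend on the signs of the $\bar w_r$. Its entries can be approximated in polynomial time from $\hat T_m$ and the estimated directions. Solving it gives $\bar v$. ∎

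#### Proof of Theorem 5

Call a quantity *negligible* if it is $e^{-\Omega(d)}$. A sum of polynomially many such quantities is again negligible. We may therefore assume that $\mathsf s\ne0$, and that all entries of $\mathsf s$ and all errors have magnitude at most $d$.

Let $\phi$ be the 4-Lipschitz triangle wave with period 1 and range $[-1,1]$. Define

$$
X_u=12\sqrt{d\Delta/\zeta}\;\bar x_u,\qquad f(\bar x_u)=\phi(\langle\mathsf s,X_u\rangle).
$$

This teacher has $B=O(d^2/\sqrt\zeta)$. We generate its data from LWE samples with a prime modulus $q\ge d^3nN$, treating each graph separately.

**Step 1: a sparse set of nodes has well-conditioned inputs.** Put each node in a set $S$ independently with probability $\vartheta=\zeta/d$, so that $\vartheta\Delta\ge d$. Sample the graph independently of $S$.

By Chernoff bounds, except with negligible probability, $\sum_{u'\in S}p_{uu'}\le4\vartheta\Delta$ for every $u$. Fix such an $S$. The columns $\mathbf A_{S,u'}$, for $u'\notin S$, are independent and have independent entries. Hence

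$$
\sum_{u'\notin S}\mathbb E\,\mathbf A_{S,u'}\mathbf A_{S,u'}^\top\succeq\mathrm{diag}\Big(\sum_{u'\notin S}p_{uu'}(1-p_{uu'})\Big)_{u\in S}\succeq\frac{\zeta\Delta}3I .
$$

Each column has squared norm at most $8\vartheta\Delta$, except with negligible probability. Discarding the longer columns can only decrease the sum, and leaves its mean at least $\zeta\Delta I/4$. Result 1(b) gives $(\mathbf A\mathbf A^\top)_{S,S}\succeq\zeta\Delta I/8$, except with probability $Ne^{-d/256}$.

All degrees are at most $4\Delta$, except with negligible probability. So, given the graph and $S$, the vectors $(X_u)_{u\in S}$ should have covariance $\Sigma\otimes I_d$ with

$$
\Sigma\succeq\frac{144\,d\Delta}\zeta\cdot\frac{\zeta\Delta/8}{16\Delta^2}\,I\succeq dI .
$$

**Step 2: generating the features.** Draw $(X'_u)_{u\in S}$ from the centered Gaussian with covariance $(\Sigma-dI)\otimes I_d$. For each $u\in S$, take a fresh sample $(\mathsf a_u,\mathsf b_u)$. Add to $\mathsf a_u$ a uniform point of $[0,1)^d$ and divide by $q$. This gives a uniform point $U_u\in[0,1)^d$.

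Draw $X''_u$ from $N(0,dI_d)$ conditioned on $X''_u\equiv U_u-X'_u\pmod{\mathbb Z^d}$. This needs only one-dimensional discrete Gaussian sampling. Set $X_u=X'_u+X''_u$, and draw $\mathbf H$ from its Gaussian conditional law given $(X_u)_{u\in S}$.

The residues $U_u-X'_u$ are uniform and independent of $X'$. By Poisson summation, $N(0,d)$ modulo 1 is negligibly far from uniform in total variation. So, up to negligible total variation, $\mathbf H$ is standard Gaussian and independent of the graph, $S$ and $\mathsf s$.

Put $t_u=\phi(\mathsf b_u/q)$. For LWE samples, $X_u\equiv U_u$ implies that $\mathsf b_u/q$ is within $2d^2/q$ of $\langle\mathsf s,X_u\rangle$ modulo 1. Therefore

$$
|t_u-f(\bar x_u)|\le8d^2/q\qquad(u\in S). \tag{5}
$$

**Step 3: labeling all the nodes.** We know the teacher's output only on $S$, and we use the noise to conceal this. Note that $\nu=d/\vartheta$.

For $|t|\le1$, let $\Lambda_t(z)=\exp(tz/\nu-t^2/(2\nu^2))$, the density of $N(t/\nu,1)$ relative to $N(0,1)$. Let $K_t$ be the law whose density relative to $N(0,1)$ is proportional to

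$$
\Big(1+\frac{\Lambda_t(z)-1}\vartheta\Big)\mathbf 1_{\{|z|\le d/4\}} .
$$

On $|z|\le d/4$, the bracket lies in $[\frac12,\frac32]$ and is 1-Lipschitz in $t$. Thus $K_t$ can be sampled by rejection, and $\mathrm{TV}(K_t,K_{t'})\le C|t-t'|$.

Without the indicator, the mixture $(1-\vartheta)N(0,1)+\vartheta K_t$ would equal $N(t/\nu,1)$ exactly. Since $1/\vartheta\le\Delta\le\mathrm{poly}(d)$, the indicator changes it only negligibly.

Label each $u\in S$ by $\nu$ times a draw from $K_{t_u}$. Label each $u\notin S$ by a draw from $N(0,\nu^2)$. Do not reveal $S$.

**Step 4: the two cases.** Suppose the samples come from LWE. By (5), replacing every $t_u$ by $f(\bar x_u)$ changes the law of the data by $O(nNd^2/q)=o(1)$. Now average over $S$, which up to negligible error is independent of the graph and the features. The labels become conditionally independent with laws $N(f(\bar x_u),\nu^2)$. So the data are $o(1)$-close to the teacher's data.

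Suppose instead that the samples are uniform. The labels depend only on $S$, the $\mathsf b_u$ and fresh randomness. Up to negligible error, they are independent of the graphs and the features. A test with constant advantage would therefore contradict Assumption 3.

Finally, suppose a learner achieves (3) with $\varepsilon=1/10$. Pool the node labels, run the learner, and clip its predictions to $[-1,1]$. The teacher's output at a random node is asymptotically uniform on $[-1,1]$. Hence the covariance between prediction and node label is at least

$$
\tfrac13-\tfrac1{10\sqrt3}-o(1)>\tfrac14 .
$$

For labels independent of the inputs this covariance is zero. Estimating it on polynomially many held-out graphs gives a test with constant advantage, which we have just ruled out. ∎
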